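# Above the Mean, the Stable Limit Bounds Every Sum of Independent Pareto Variables (1 < α < 2)

Claude

*Autonomous unpublished manuscript*

We show that for tail exponents $1<\alpha<2$ the generalized central limit theorem for Pareto variables is also an inequality. For any number of independent summands, with any positive weights, the probability of exceeding the mean by $x\ge0$ is at most the corresponding probability under the stable limit. There is no multiplicative constant and no error term. The result extends to a nonparametric class that contains the increasing convex functions of a Pareto variable with bounded slope, and compound Poisson sums of Pareto claims.

A second inequality requires no power law. If independent nonnegative variables satisfy $\mathbb E(X_i\mid X_i>y)\ge\lambda y$ between their own mean and a threshold $t\ge\mathbb ES$, then their sum $S$ satisfies $\mathbb P(S>t)\le \mathbb ES/(\lambda t)$.

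Applications, all for independent observations and all valid at every sample size:

- For Pareto losses with $1<\alpha<2$, the stable approximation never understates Value at Risk or expected shortfall at levels $\ge1/\alpha$.
- For Pareto losses with $1<\alpha\le 3/2$, the single-large-loss approximation to deviations above the mean is an upper bound. The exponent $3/2$ cannot be raised.
- For Pareto data with any $\alpha>1$, each of the following is at most its population value with probability at least $1/\alpha$: the sample mean, the empirical expected shortfall, the top shares, and the plug-in Gini index. For the 80/20 law this probability exceeds 86%.

## 1 INTRODUCTION AND DEFINITIONS

What does a limit theorem say about a sum of thirty terms, or a million, when convergence is very slow? This is the central question of Taleb's *Statistical Consequences of Fat Tails* [21]. Two of its claims motivate this paper.

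1. A Pareto sum cannot simply be replaced by its stable limit, even with many summands [21, §8.4.1].
2. For one-tailed variables with fat tails, the sample mean persistently understates the true mean [21, §3.4]. So do empirical measures of tail loss and of inequality [21, §9.3], [6, 22].

We determine the sign of the error in the first, at every threshold above the mean. We turn the second into a sharp probability bound that holds for every $n$.

**Notation** For $\alpha>1$, let $W$ be a standard Pareto variable, $\mathbb P(W>y)=y^{-\alpha}$ for $y\ge1$. Put

$$\lambda=\frac{\alpha}{\alpha-1},\qquad\text{so that}\qquad \frac1\alpha+\frac1\lambda=1,\qquad \mathbb E(W\mid W>y)=\lambda y\quad(y\ge1).$$

This is the ratio by which tails are classified in [21, §2.2.4]. We write $\bar F$ for a survival function, and $\mathbb E[X;A]$ for $\mathbb E(X\mathbf 1_A)$.

For $1<\alpha<2$, let $Z$ be the centered, totally skewed stable variable with

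$$\mathbb Ee^{-\theta Z}=\exp(g\theta^\alpha),\qquad g=\frac{\Gamma(2-\alpha)}{\alpha-1},\qquad \operatorname{Re}\theta\ge0 .$$

Then $\mathbb P(Z>y)\sim y^{-\alpha}$ and $\mathbb P(Z\le0)=1/\alpha$ [24]. For independent copies of $W$, the normalized sum $(W_1+\dots+W_n-n\lambda)/n^{1/\alpha}$ converges in law to $Z$.

**Earlier work on the tail of the sum** Rates of convergence to stable laws [4] and approximations to the quantiles of Pareto sums [10, 23] concern the size of the error. They do not fix its sign for all $n$. Inequalities of Fuk–Nagaev type [14, 16] capture the order of the tail but do not reproduce the limit law. The optimal bounds under arbitrary dependence [13] make no use of independence.

In the Gaussian basin, comparison with the limit can cost a constant. For weighted sums of random signs the best constant is about $3.18$ [1].

Chen, Embrechts and Wang [3] proved exact stochastic comparisons for Pareto variables with *infinite* mean, between a portfolio and one of its components. We borrow from them the idea of working with convex functions of a Pareto variable.

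**Earlier work on underestimation** The recent results on the problems of Feige and Samuels [5, 7, 12, 15, 20] assume only information on means. Such information gives no nontrivial bound at the mean itself. Kwapień [11] proved that a convex function of a Gaussian vector has its median at or below its mean. This gives $\mathbb P(S\le\mathbb ES)\ge1/2$ for Pareto sums, whatever the exponent. We know of no earlier bound for all $n$ that reaches the limiting value $1/\alpha$ when $1<\alpha<2$.

**Definition 1** (the class $\mathfrak L_\alpha$)
*Let $1<\alpha<2$. A variable belongs to $\mathfrak L_\alpha$, with tail constant $C\in(0,\infty)$, if up to an additive constant it is of one of the following two types.*

*(a) $X\ge0$, its survival function $\bar F$ is log-convex on $[0,\infty)$, $y^\alpha\bar F(y)\to C$, and*

$$\mathbb E(X\mid X>y)\ge \mathbb EX+\lambda y\qquad(y\ge0).\tag{1}$$

*(b) $X$ is compound Poisson with positive claims $\xi$ satisfying $\mathbb E(\xi\mid\xi>y)\ge\lambda y$ for all $y>0$. The expected number $\bar\Pi(y)$ of claims above $y$ satisfies $y^\alpha\bar\Pi(y)\to C$.*

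Type (a) is a quantitative form of the Lindy property [21, Ch. 23]. The force of mortality declines, and the expected remaining life at age $y$ exceeds the initial one by at least $y/(\alpha-1)$.

**Example 1** (convex payoffs) Let $X=\psi(W)$, with $\psi$ convex, nondecreasing, and $0<\psi'(\infty)<\infty$. Shift so that $\psi(1)=0$. Then $\bar F(y)=w(y)^{-\alpha}$, where $w(y)=\max\{w:\psi(w)\le y\}$ is concave. Hence $\bar F$ is log-convex.

Given $X>y$, the variable $W$ has the law of $wW$, with $w=w(y)$. Comparing the chord slopes of $\psi$ over $[W,wW]$ and $[1,w]$ gives $\psi(wW)-\psi(W)\ge Wy$. Taking expectations gives (1). So $X$ is of type (a), with $C=\psi'(\infty)^\alpha$. This covers weighted Pareto and Lomax variables and calls written on them.

**Example 2** (stochastic scale) Let $X=V(W-1)$, with $V\ge0$ independent of $W$ and $0<\mathbb EV^\alpha<\infty$. Log-convexity is preserved by mixing. Conditionally on $V$, (1) is an equality. Since $\mathbb P(X>y\mid V)$ increases with $V$, we have $\mathbb E(V\mid X>y)\ge\mathbb EV$, and (1) follows. Here $C=\mathbb EV^\alpha$.

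## 2 MAIN RESULTS

### 2.1 The stable bound

**Theorem 1**
*Let $1<\alpha<2$. Let $X_1,\dots,X_n\in\mathfrak L_\alpha$ be independent, with tail constants $C_1,\dots,C_n$. Put $S=\sum X_i$ and $C=\sum C_i$. Then*

$$\mathbb P(S-\mathbb ES>x)\le\mathbb P\big(C^{1/\alpha}Z>x\big)\qquad\text{for all }x\ge0.\tag{2}$$

*In particular, for independent standard Pareto variables, every $n\ge1$ and every $x\ge0$,*

$$\mathbb P\left(\frac{W_1+\dots+W_n-n\lambda}{n^{1/\alpha}}>x\right)\le\mathbb P(Z>x).\tag{3}$$

**Remark 1: Sharpness**

*For each $x$, (3) becomes an equality as $n\to\infty$. For each $n$, the ratio of its two sides tends to $1$ as $x\to\infty$.*

*The range $x\ge0$ in (2) cannot be enlarged. In Example 2, let $V=p^{-1/\alpha}$ with probability $p$ and $V=0$ otherwise. Then $C=1$, and $\mathbb EX\to0$ as $p\to0$. For any fixed $x<0$ and small $p$, we get $\mathbb P(X-\mathbb EX>x)=1>\mathbb P(Z>x)$.*

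The catastrophe principle [21, §3.1] attributes a large deviation of the sum to a single summand. It suggests the approximation $Cx^{-\alpha}$. For the fatter tails, this approximation is a bound.

**Corollary 1**
*In the setting of Theorem 1, if $1<\alpha\le3/2$, then*

$$\mathbb P(S-\mathbb ES>x)\le Cx^{-\alpha}\qquad\text{for all }x>0 .$$

*For each $\alpha\in(3/2,2)$, this inequality fails for some i.i.d. Pareto sum and some $x$.*

### 2.2 A bound for arbitrary nonnegative variables

At $x=0$, Theorem 1 reads $\mathbb P(S>\mathbb ES)\le1/\lambda$. This case holds under much weaker assumptions. In the next statement $\lambda$ is any number $\ge1$.

**Theorem 2**
*Let $X_1,\dots,X_n$ be independent and nonnegative, with finite means $\mu_i$. Let $S=\sum X_i$ and $t\ge\mathbb ES>0$. Suppose that for each $i$,*

$$\mathbb E[X_i;X_i>y]\ge\lambda y\,\mathbb P(X_i>y)\qquad\text{for }\mu_i\le y\le t.\tag{4}$$

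*Then*

$$\mathbb P(S>t)\le\frac{\mathbb ES}{\lambda t}.\tag{5}$$

Condition (4) always holds with $\lambda=1$, and (5) is then Markov's inequality. It holds with $\lambda=\alpha/(\alpha-1)$ whenever $y^\alpha\bar F_i(y)$ is nondecreasing for $y\ge\mu_i$, because then $\int_y^\infty\bar F_i\ge y\bar F_i(y)/(\alpha-1)$. In graphical terms, the log-log plot of the survival function is nowhere steeper than $-\alpha$ beyond the mean.

The sum itself need not satisfy (4). By the law of large numbers, for i.i.d. Pareto variables $\mathbb E(S\mid S>\mathbb ES)/\mathbb ES\to1$. So (5) does not follow from the one-variable case.

**Remark 2: The constant is reached at both ends**

*For $\lambda>1$, equality holds in (5) for $n=1$ and $X_1=tBW$, where $B$ is an independent Bernoulli variable with success probability in $(0,1/\lambda]$. For $t=\mathbb ES$ and $1<\alpha<2$, equality is also approached by i.i.d. Pareto sums as $n\to\infty$.*

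## 3 TECHNICAL CONSEQUENCES

### 3.1 Value at Risk and expected shortfall

In the setting of Theorem 1, the quantiles of $Z$ at levels $u\in[1/\alpha,1)$ are nonnegative. Hence (2) gives

$$\mathrm{VaR}_u(S)\le\mathbb ES+C^{1/\alpha}\,\mathrm{VaR}_u(Z).$$

Averaging over the levels above $u$ gives the same inequality for expected shortfall.

### 3.2 The sample mean and the sample variance

Theorem 2 with $t=\mathbb ES$ gives the following.

**Corollary 2**
*Let $\bar X_n$ be the average of $n$ independent copies of $X\ge0$, with mean $\mu\in(0,\infty)$. Then*

$$\mathbb P(\bar X_n>\mu)\le\sup_{\mu\le y\le n\mu}\frac{y}{\mathbb E(X\mid X>y)},$$

*where the ratio is read as $0$ if $\mathbb P(X>y)=0$.*

Only thresholds up to $n\mu$ enter. The bound therefore applies to the lognormal, and to power laws with a remote upper bound such as those in [21, Ch. 17].

For a Student T variable $R$ with $d>2$ degrees of freedom and density $f$, the function $y^{d+1}f(y)$ increases on $(0,\infty)$. So does

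$$y^d\,\mathbb P(|R|>y)=2\int_1^\infty s^{-d-1}(ys)^{d+1}f(ys)\,ds .$$

Thus $R^2$ satisfies (4) with $\alpha=d/2$. For independent centered Student returns with any deterministic scales, the sum of squares is therefore at most its expectation with probability at least $2/d$. In the cubic case this is $2/3$, whatever the length of the record.

### 3.3 Tail losses, top shares and the Gini index

For a law $F$ on $[0,\infty)$ with positive finite mean, and $0<q<1$, let

$$\tau_q=\int_{1-q}^1F^{-1}(u)\,du,\qquad \kappa_q=\frac{\tau_q}{\int y\,dF(y)},\qquad G=2\int_0^1\kappa_q\,dq-1 .$$

Here $\tau_q/q$ is the expected shortfall, $\kappa_q$ is the share of the top fraction $q$, and $G$ is the Gini index. A hat denotes the value at the empirical distribution. In particular $\hat G=\sum_{i,j}|W_i-W_j|/(2n\sum_iW_i)$, with no factor $n/(n-1)$.

**Corollary 3**
*For an i.i.d. Pareto sample with $\alpha>1$, any $n\ge1$ and any $q\in(0,1)$, each of the events*

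$$\{\hat\tau_q\le\tau_q\},\qquad\{\hat\kappa_q\le\kappa_q\},\qquad\{\hat G\le G\}$$

*has probability at least $1/\alpha$.*

### 3.4 How large is the underestimation?

**Corollary 4**
*For an i.i.d. standard Pareto sample with $\alpha>1$, and any $n\ge1$, $1<\omega\le\lambda$ and $0<\varepsilon\le1$,*

$$\mathbb P\Big(\bar W_n\le\lambda-(\lambda-\omega)(\varepsilon/n)^{1/\lambda}\Big)\ge1-\frac1\omega-\varepsilon .$$

For the 80/20 law, $\alpha=\log5/\log4$ and $1/\lambda=0.13864\ldots$ Take $\omega=2.5$ and $\varepsilon=0.1$. For every $n\le10^{12}$, the sample mean is then more than 1% below the true mean with probability at least one half.

## 4 CONCLUSION

A finite Pareto sum can be far from its stable limit. For $1<\alpha<2$, however, the discrepancy above the mean has a fixed sign, so the limit can be used as a bound without any estimate of the speed of convergence. Likewise, the limiting frequency of underestimation, $1/\alpha$, is a floor for every sample size.

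Both theorems assume independent summands that are bounded below. We do not know whether (2) remains true for $x>0$ when the shape conditions of Definition 1(a) are replaced by $\mathbb E(X\mid X>y)\ge\lambda y$ alone.

## 5 APPENDIX: DERIVATIONS AND PROOFS

Each theorem is proved by deforming the sum along a parameter $r\ge0$. A monotone quantity links the probability of interest, at $r=0$, to a simple limit at $r=\infty$.

Several ingredients are classical. In the infinitely divisible case, the function $b$ below is the ladder height exponent [2]. Identity (11) is a case of Zolotarev's factorization of the positive part of a stable law [24]. The reduction to extreme points in §5.4 follows the approach of Hoeffding [9]. The two monotonicity arguments appear to be new.

We use these facts about Bernstein functions [19].

- **(B1)** The reciprocal of a nonzero Bernstein function is completely monotone. If $f$ is Bernstein and $f(0)=0$, then $e^{-f}$ is the Laplace transform of a probability law on $[0,\infty)$.
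- **(B2)** A weighted geometric mean of complete Bernstein functions is a complete Bernstein function [19, Ch. 7]. In particular, $\eta^{1/\lambda}(r+\eta)^{1/\alpha}$ is Bernstein in $\eta$ for $r\ge0$.
- **(B3)** If $v:(0,\infty)\to(0,\infty)$ is nonincreasing, log-convex and integrable near $0$, then the reciprocal of its Laplace transform is Bernstein [8], [19, Ch. 11].

### 5.1 Three conditions on the Laplace transform

Let $Y$ be centered, with $L(\theta)=\mathbb Ee^{-\theta Y}<\infty$ for all $\theta\ge0$. Consider the following conditions, for $\theta>0$.

- **(A1)** $L(\theta)=e^{\theta b(\theta)}$, where $b$ is Bernstein and $b(0)=0$.
- **(A2)** With $\varrho(\theta)=b(\theta)/\theta-(\lambda-1)b'(\theta)$, there is a positive measure $\nu$ on $\mathbb R$, possibly zero, such that $L(\theta)\varrho(\theta)=\int e^{-\theta y}\nu(dy)$.
- **(A3)** $\theta^{1-\alpha}b(\theta)\to gC$ as $\theta\downarrow0$.

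These conditions are preserved by independent sums. Indeed $b$, $\varrho$ and $C$ add, and $L\varrho=\sum_i(L_i\varrho_i)\prod_{j\ne i}L_j$. The variable $C^{1/\alpha}Z$ satisfies them with $b=gC\theta^{\alpha-1}$ and $\varrho=0$.

**Lemma 1**
*If $X\in\mathfrak L_\alpha$ has tail constant $C$, then $X-\mathbb EX$ satisfies (A1)–(A3).*

*Proof.* We use $\int_0^\infty(1-e^{-\theta y})y^{-\alpha}dy=g\theta^{\alpha-1}$.

For type (b), we have $b(\theta)=\int_0^\infty(1-e^{-\theta y})\bar\Pi(y)\,dy$. This gives (A1), and (A3) by rescaling and dominated convergence. The function $\varrho$ is the Laplace transform of $\int_y^\infty\bar\Pi-(\lambda-1)y\bar\Pi(y)$, which is nonnegative by assumption. This gives (A2).

For type (a), put $\mu=\mathbb EX$ and

$$h(\theta)=\int_0^\infty e^{-\theta y}\bar F(y)\,dy,\qquad \ell(\theta)=\mathbb Ee^{-\theta X}=1-\theta h(\theta).$$

By (B3), $1/h$ is Bernstein. Its linear coefficient is $\lim_{\theta\to\infty}1/(\theta h)=1/\bar F(0)\ge1$. So $1/h-s\theta$ is Bernstein for $0\le s\le1$. By (B1),

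$$h_s=\frac{h}{1-s\theta h}$$

is completely monotone, and $h_s(0)=\mu$. Since $L=e^{\mu\theta}\ell$,

$$b=\mu+\frac{\log\ell}{\theta}=\mu-\int_0^1h_s\,ds .$$

This proves (A1). As $\theta\downarrow0$ we have $b=\mu-h+O(\theta)$, and $\mu-h=\int(1-e^{-\theta y})\bar F(y)\,dy$. This proves (A3).

Next, $\theta\varrho=\lambda b-(\lambda-1)(\mu+\ell'/\ell)$ and $\ell'=-h-\theta h'$. Substituting,

$$\ell\varrho=\left[\frac{\mu-h}{\theta}-\mu h+(\lambda-1)h'\right]+\lambda\,\frac{\ell\log\ell+1-\ell}{\theta^2}.$$

The bracket is the Laplace transform of $\int_y^\infty\bar F-(\mu+(\lambda-1)y)\bar F(y)$, which is nonnegative by (1). By Taylor's formula,

$$(1-w)\log(1-w)+w=w^2\int_0^1\frac{1-s}{1-sw}\,ds .$$

With $w=\theta h$, the second term becomes $\lambda h\int_0^1(1-s)h_s\,ds$, which is completely monotone. Multiplication by $e^{\mu\theta}$ only translates the representing measure. So (A2) holds. □

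### 5.2 Proof of Theorem 1

Fix $x\ge0$. We first treat $Y=Y_0+\sigma Z$, where $\sigma>0$, the variable $Z$ is independent of $Y_0$, and $Y_0$ is either $S-\mathbb ES$ or $0$. By Lemma 1, $Y$ satisfies (A1)–(A3), with a constant that we call $C_Y>0$.

**Step 1: An integrable bound** Condition (A1) extends to $\operatorname{Re}\theta\ge0$ by analytic continuation and continuity. On this closed half-plane, $L$ is continuously differentiable and has no zeros. Hence $b$ is continuously differentiable there, except at $0$, and

$$L\varrho=\frac{\lambda Lb-(\lambda-1)L'}{\theta}.$$

Fix $p\in(1,\alpha)$ and consider the strip $0\le\operatorname{Re}\theta\le1$. Below, $K$ and $k$ denote positive constants. We have three estimates.

- $|b(\theta)|\le3b(|\theta|)\le K(|\theta|^{\alpha-1}+|\theta|)$. This follows from the Lévy–Khintchine form of $b$, from $|1-e^{-z}|\le\min(|z|,2)\le3(1-e^{-|z|})$ for $\operatorname{Re}z\ge0$, and from (A3).
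- The transform $L_0$ of $Y_0$ is bounded, and $|L_0'(\theta)|=|\mathbb EY_0(1-e^{-\theta Y_0})|\le K|\theta|^{p-1}$. This holds because $Y_0$ is centered, bounded below, and has a finite moment of order $p$.
- The stable factor satisfies $|\exp(g\sigma^\alpha\theta^\alpha)|\le Ke^{-k|\theta|^\alpha}$, because $\cos(\pi\alpha/2)<0$.

Together they give

$$|(L\varrho)(\delta+iu)|\le K|u|^{p-2}e^{-|u|}\qquad(0\le\delta\le1,\ u\ne0).\tag{6}$$

**Step 2: The deformation** For $r>0$ and $\operatorname{Re}\theta\le0$, put

$$\phi(r,\theta)=(-\theta)^{1/\lambda}(r-\theta)^{1/\alpha},$$

with principal powers. By (B1) and (B2) there are nonnegative variables $\Sigma_r$ and $T_r$ with

$$\mathbb Ee^{-\eta\Sigma_r}=e^{-rb(\eta)},\qquad\mathbb Ee^{-\eta T_r}=e^{-x\phi(r,-\eta)}\qquad(\eta\ge0).$$

Take $Y,\Sigma_r,T_r$ independent, and define

$$U_r=Y+\Sigma_r-T_r,\qquad A(r)=\mathbb P(U_r>0)+(\lambda-1)\,\mathbb E[e^{-rU_r};U_r>0].$$

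For $\theta=iu$ with $u$ real,

$$\Phi(r,\theta):=\mathbb Ee^{-\theta U_r}=\exp\big((\theta-r)b(\theta)-x\phi(r,\theta)\big),\qquad|\Phi|\le|L| .$$

Since $\Phi$ is integrable in $u$, the variable $U_r$ has a bounded continuous density. Fourier inversion gives

$$\mathbb P(U_r>0)=\frac12-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\Phi}{\theta}\,du,\qquad\mathbb E[e^{-rU_r};U_r>0]=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi}{r-\theta}\,du .$$

Introduce

$$k_1=\frac1\theta+\frac{\lambda-1}{\theta-r}=\lambda\frac{\partial_\theta\phi}{\phi},\qquad k_2=\frac{\lambda-1}{r-\theta}=\lambda\frac{\partial_r\phi}{\phi}.$$

Then

$$A(r)=\frac12-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\Phi k_1\,du.\tag{7}$$

**Step 3: Monotonicity** We have $\partial_rk_1=\partial_\theta k_2$ and $k_1\partial_r\phi=k_2\partial_\theta\phi$. The second relation makes the terms proportional to $x$ cancel in the following computation:

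$$\partial_r(\Phi k_1)-\partial_\theta(\Phi k_2)=\Phi\big[-bk_1-(b+(\theta-r)b')k_2\big]=-\Phi\varrho.\tag{8}$$

Integrate (8) over $r_1\le r\le r_2$ and $\epsilon\le|u|\le1/\epsilon$, where $0<r_1<r_2$, and let $\epsilon\downarrow0$. The boundary terms from $\partial_\theta(\Phi k_2)$ disappear. Indeed, $\Phi k_2$ is continuous at $u=0$ and vanishes as $|u|\to\infty$, uniformly for $r\in[r_1,r_2]$. By (6) and (7),

$$A(r_2)-A(r_1)=\frac1{2\pi}\int_{r_1}^{r_2}\int_{\mathbb R}\Phi(r,iu)\,\varrho(iu)\,du\,dr.\tag{9}$$

The inner integral is nonnegative. To see this, fix $\delta\in(0,1]$. By (A2), the function

$$u\mapsto(L\varrho)(\delta+iu)\,\mathbb Ee^{-iu(\Sigma_r-T_r)}$$

is the Fourier transform of a finite positive measure. It is integrable by (6). Its integral is therefore $2\pi$ times the value at $0$ of a continuous nonnegative density. Now let $\delta\downarrow0$, using (6) for dominated convergence.

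Thus $A$ is nondecreasing. By (9), it is constant when $\varrho=0$.

**Step 4: The two ends** As $r\downarrow0$, we have $\Sigma_r\to0$ and $T_r\to x$ in law. Since $Y$ has a density, $A(r)\to\lambda\mathbb P(Y>x)$.

As $r\to\infty$, put $s=r^{1/(\alpha-1)}$, so that $s^{1/\lambda}=r^{1/\alpha}$. By (A3), $rb(\eta/s)\to gC_Y\eta^{\alpha-1}$. Also $\phi(r,-\eta/s)\to\eta^{1/\lambda}$. Hence $U_r/s$ converges in law to $\Sigma-T$, where $\Sigma$ and $T$ are independent and

$$\mathbb Ee^{-\eta\Sigma}=\exp(-gC_Y\eta^{\alpha-1}),\qquad\mathbb Ee^{-\eta T}=\exp(-x\eta^{1/\lambda}).$$

The limit law has no atoms. So $\mathbb P(U_r>0)\to\mathbb P(\Sigma>T)$, and

$$\mathbb E[e^{-rU_r};U_r>0]\le\mathbb P(0<U_r\le1)+e^{-r}\to0 .$$

Step 3 now yields

$$\lambda\,\mathbb P(Y>x)\le\mathbb P(\Sigma>T).\tag{10}$$

The right side depends on $Y$ only through $C_Y$. Apply the same argument with $Y_0=0$ and $\sigma=C_Y^{1/\alpha}$. Then $\varrho=0$, and we get the equality

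$$\lambda\,\mathbb P\big(C_Y^{1/\alpha}Z>x\big)=\mathbb P(\Sigma>T).\tag{11}$$

Combining (10) and (11),

$$\mathbb P(S-\mathbb ES+\sigma Z>x)\le\mathbb P\big((C+\sigma^\alpha)^{1/\alpha}Z>x\big).$$

Let $\sigma\downarrow0$. Fatou's lemma on the left and continuity on the right give (2). □

### 5.3 Proof of Corollary 1

Use (11) with $C_Y=C$, and put $\beta=\alpha-1$. By Pollard's formula [17], the density of $\Sigma$ at $y>0$ is

$$\frac1\pi\int_0^\infty e^{-yu}\,e^{-gCu^\beta\cos\pi\beta}\,\sin\big(gCu^\beta\sin\pi\beta\big)\,du .$$

If $\beta\le1/2$, the second exponential is at most $1$. Using $|\sin z|\le z$, the density is at most

$$\frac{gC\sin(\pi\beta)\,\Gamma(1+\beta)}{\pi}\,y^{-\alpha}=Cy^{-\alpha}.$$

So $\mathbb P(\Sigma>y)\le Cy^{-\beta}/\beta$. Moreover,

$$\mathbb ET^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\eta^{\beta-1}e^{-x\eta^{1/\lambda}}d\eta=\alpha x^{-\alpha}.$$

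Therefore $\mathbb P(\Sigma>T)\le\lambda Cx^{-\alpha}$, and (2) and (11) give the bound.

For the converse, the standard expansion of the stable tail [24, §2.5] reads

$$\mathbb P(Z>z)=z^{-\alpha}-\frac{g^2}{2\,\Gamma(1-2\alpha)}\,z^{-2\alpha}+O(z^{-3\alpha}).$$

If $3/2<\alpha<2$, then $\Gamma(1-2\alpha)<0$. Hence $\mathbb P(Z>z)>z^{-\alpha}$ for some large $z$. The bound then fails for i.i.d. Pareto sums at $x=zn^{1/\alpha}$, once $n$ is large. □

### 5.4 Proof of Theorem 2

Fix $\omega>1$. For $y\ge0$, let $\varphi_y(z)=z$ if $z\le y$, and $\varphi_y(z)=\omega y$ if $z>y$. This function is nondecreasing in $z$.

Call a pair $(X,a)$, with $X\ge0$ bounded and $a\ge0$, *balanced* if

$$\mathbb E\varphi_y(X)\le a\qquad\text{for all }y\ge a.\tag{12}$$

**Proposition 1**
*If the pairs $(X_i,a_i)$ are balanced and the $X_i$ are independent, then $\mathbb P(\sum X_i>\sum a_i)\le1/\omega$.*

**Deduction of Theorem 2** Put $\omega_0=\lambda t/\mathbb ES$ and $a_i=\mu_it/\mathbb ES$, so that $\sum a_i=t$. We may assume $\omega_0>1$. By (4),

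$$\mathbb E[X_i;X_i\le y]+\omega_0y\,\mathbb P(X_i>y)\le a_i\qquad(a_i\le y\le t).\tag{13}$$

Take $1<\omega<\omega_0$ and let $X_i'=\min(X_i,t\omega_0/\omega)$. The cap exceeds $t$, so the event $\{S>t\}$ is unchanged.

Each pair $(X_i',a_i)$ is balanced. For $y\le t$, this follows from (13) and monotonicity. For $y>t$, we have $\varphi_y(X_i')=X_i$ on $\{X_i\le t\}$, and $\varphi_y(X_i')\le\omega X_i'\le\omega_0t$ otherwise. So (13) at $y=t$ applies.

Proposition 1 gives $\mathbb P(S>t)\le1/\omega$. Let $\omega\uparrow\omega_0$. □

It remains to prove the proposition. Call a balanced pair $(X,a)$ *primitive* if either $X=0$, or there is $v>0$ such that

$$X\in\{0\}\cup[v,\infty),\qquad p:=\mathbb P(X>0)>0,\qquad a=\omega pv\le v .$$

**Lemma 2**
*If $(X,a)$ is balanced and $X$ takes finitely many values, then the law of $X-a$ is a finite mixture of laws of $X'-a'$, with $(X',a')$ primitive.*

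*Proof.* Let $\pi$ be the restriction to $(0,\infty)$ of the law of $X-a$, and let $\zeta=\mathbb E(a-X)^+$. Condition (12) reads

$$\int_{(0,z]}s\,\pi(ds)+\big(\omega z+(\omega-1)a\big)\,\pi\big((z,\infty)\big)\le\zeta\qquad(z\ge0).\tag{14}$$

If $\pi=0$, then $X-a$ is a mixture of nonpositive constants, and we are done. Otherwise $\zeta>0$, and the law of $X-a$ is

$$\sum_{0\le w\le a}\mathbb P(X=a-w)\Big(\delta_{-w}+\frac w\zeta\,\pi\Big).$$

After normalization, the measure in parentheses is the law of $X'-w$ for some $X'\in\{0\}\cup(w,\infty)$. Multiplying (14) by $w/\zeta$ and using $w\le a$ shows that $(X',w)$ is balanced.

We may therefore assume that $X$ takes the value $0$ and values $x_1<\dots<x_k$ larger than $a$, the latter with probabilities $p_1,\dots,p_k$. Letting $y\uparrow x_l$ shows that (12) is equivalent to

$$\sum_{j<l}x_jp_j+\omega x_l\sum_{j\ge l}p_j\le a,\qquad l=1,\dots,k.\tag{15}$$

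The case $l=1$ forces $\sum p_j<1$. So (15), together with $p_j\ge0$, defines a polytope of probability laws. It suffices to show that its vertices are primitive.

The zero vertex gives $X=0$. At a vertex with $d\ge1$ positive coordinates, at least $d$ of the inequalities (15) are equalities. An index $l$ with $p_l=0$ cannot give an equality. Its left side is strictly smaller than that of the next index in the support or, if there is none, that of the last one.

Hence equality holds at all $d$ indices of the support. At the first of these, with $v=x_l$, it says $\omega pv=a$. □

**Lemma 3**
*For each primitive pair $(X,a)$ there are uniformly bounded nonnegative variables $X^{(r)}$, $r\ge0$, with the following properties. Their laws are continuously differentiable in $r$ in total variation, $X^{(0)}$ has the law of $X$, and $\mathbb P(X^{(r)}=0)\to1$ as $r\to\infty$. The functions*

$$H(r,y)=\mathbb P(X^{(r)}>y),\qquad M(r,y)=\mathbb E[e^{rX^{(r)}};X^{(r)}\le y]$$

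*satisfy*

$$\partial_rM-aM\le(\omega-1)\,e^{ry}\,\partial_rH\qquad(r,y\ge0).\tag{16}$$

*Proof.* If $X=0$, take $X^{(r)}=0$. Otherwise let $F$ be the law of $X$, put $N(r)=1-p+pe^{-rv}$, and give $X^{(r)}$ the law

$$\frac{e^{-ry}}{N(r)}\Big(F(dy)+r\bar F(y)\mathbf 1_{y>v}\,dy\Big).$$

Integration by parts shows that this is a probability law, and that, with $y^*=\max(y,v)$,

$$H=\frac{e^{-ry^*}\bar F(y)}{N},\qquad M=\frac{F(y)+rI(y)}{N},\qquad I(y)=\int_v^{y^*}\bar F(s)\,ds .$$

The regularity and the limits are immediate, since $X$ is bounded and $p\le1/\omega<1$.

Put $\gamma=-N'/N=pve^{-rv}/N$. Since $N\ge e^{-rv}$, we have $0<\gamma\le pv$. After multiplication by $-N$, inequality (16) becomes

$$(a-\gamma)(F+rI)-I\ge(\omega-1)(y^*-\gamma)\,e^{-r(y^*-y)}\,\bar F.\tag{17}$$

For all $y\ge0$,

$$I+(\omega-1)y^*\bar F\le(\omega-1)pv.\tag{18}$$

For $y<v$ this is an equality. For $y\ge v\ge a$ it is (12), because $\mathbb E\varphi_y(X)=pv+I+(\omega-1)y\bar F$ and $a=\omega pv$.

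In (17), drop the nonnegative term $(a-\gamma)rI$, bound the exponential by $1$, and apply (18). The left side minus the right side is then at least

$$(a-\gamma)(1-\bar F)+(\omega-1)\gamma\bar F-(\omega-1)pv=(pv-\gamma)(1-\omega\bar F).$$

This is nonnegative, since $\omega\bar F\le\omega p\le1$. □

**Proof of Proposition 1** Round each $X_i$ down to a multiple of $2^{-j}$. This preserves (12), and the probability in question is recovered as $j\to\infty$. So we may assume that each $X_i$ takes finitely many values. The probability is linear in the law of each $X_i-a_i$. By Lemma 2, we may therefore assume that all pairs are primitive.

Take independent variables $X_i^{(r)}$ from Lemma 3. Write $t=\sum a_i$, $S_r=\sum X_i^{(r)}$ and $S_{r,i}=S_r-X_i^{(r)}$. Define

$$P(r)=\mathbb P(S_r>t),\qquad Q(r)=e^{-rt}\,\mathbb E[e^{rS_r};S_r\le t].$$

The product rule and (16) give

$$\begin{aligned}
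Q'(r)&=e^{-rt}\sum_i\mathbb E\Big[e^{rS_{r,i}}\,(\partial_rM_i-a_iM_i)(r,\,t-S_{r,i});\ S_{r,i}\le t\Big]\\
&\le(\omega-1)\sum_i\mathbb E\Big[(\partial_rH_i)(r,\,t-S_{r,i});\ S_{r,i}\le t\Big]=(\omega-1)P'(r).
\end{aligned}$$

So $Q-(\omega-1)P$ is nonincreasing. Since $Q\ge0$ and $P(r)\to0$ as $r\to\infty$,

$$0\le Q(0)-(\omega-1)P(0)=1-\omega P(0).\qquad\square$$

### 5.5 Proofs of Corollaries 3 and 4

**Lemma 4**
*Let $\alpha>1$. Let $\psi$ be convex and Lipschitz on $[1,\infty)$, with $\mathbb E\psi(W)=0$ and $\psi(1)\le0$. Then $\mathbb P(\sum_{i\le n}\psi(W_i)>0)\le1/\lambda$ for independent copies $W_i$ of $W$.*

*Proof.* We may assume that $\psi$ takes a positive value. It then has a minimum $-a<0$, attained at some $w_0\ge1$. The variable $X=\psi(W)+a$ is nonnegative with mean $a$.

Let $y\ge a$. Since $\psi\le0$ on $[1,w_0]$, we have $\{X>y\}=\{W>w\}$, where $w>w_0$ solves $\psi(w)+a=y$. By convexity, the right derivative satisfies $\psi'(w)\ge y/(w-w_0)\ge y/w$. Hence

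$$\mathbb E(X-y\mid X>y)=\mathbb E\psi(wW)-\psi(w)\ge\psi'(w)\,w\,(\lambda-1)\ge(\lambda-1)y .$$

Apply Theorem 2 with $t=na$. □

**Proof of Corollary 3** By scale invariance we may take the standard Pareto law. For any law with finite mean, $\tau_q=\min_c\{qc+\int(y-c)^+dF(y)\}$ [18]. For the standard Pareto law the minimum is at $c=q^{-1/\alpha}$, and $\kappa_q=q^{1/\lambda}=qc$. Using this same $c$ for the empirical law gives

$$\hat\tau_q-\tau_q\le\frac1n\sum_i\big[(W_i-c)^+-\mathbb E(W-c)^+\big],$$

$$\bar W_n(\hat\kappa_q-\kappa_q)\le\frac1n\sum_i\psi_q(W_i),\qquad\psi_q(w)=(w-c)^+-\kappa_q(w-1).$$

Here $\psi_q(1)=0$ and $\mathbb E\psi_q(W)=\tau_q-\lambda\kappa_q=0$. So Lemma 4 applies to both right sides. For the Gini index, integrate the second inequality over $q\in(0,1)$ and apply Lemma 4 to $\psi=\int_0^1\psi_q\,dq$. □

**Proof of Corollary 4** Let $c=(n/\varepsilon)^{1/\alpha}$, $X=\min(W,c)$ and $a=\lambda-(\lambda-\omega)c^{1-\alpha}$. Note that $a\ge\omega>1$.

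For $1\le y<c$, we have $\mathbb E\varphi_y(X)=\lambda-(\lambda-\omega)y^{1-\alpha}\le a$. For $y\ge c$, we have $\mathbb E\varphi_y(X)=\lambda-(\lambda-1)c^{1-\alpha}\le a$. So $(X,a)$ is balanced. Proposition 1 and a union bound give

$$\mathbb P(\bar W_n>a)\le\frac1\omega+nc^{-\alpha}=\frac1\omega+\varepsilon.\qquad\square$$

## BIBLIOGRAPHY

[1] V. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21 (2015), 1231–1237.

[2] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[3] Y. Chen, P. Embrechts and R. Wang. An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Operations Research* 73 (2025), 1336–1344.

[4] G. Christoph and W. Wolf. *Convergence Theorems with a Stable Limit Law*. Akademie Verlag, 1992.

[5] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35 (2006), 964–984.

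[6] A. Fontanari, N. N. Taleb and P. Cirillo. Gini estimation under infinite variance. *Physica A* 502 (2018), 256–269.

[7] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

[8] J. Hawkes. Intersections of Markov random sets. *Z. Wahrsch. Verw. Gebiete* 37 (1977), 243–251.

[9] W. Hoeffding. The extrema of the expected value of a function of independent random variables. *Ann. Math. Statist.* 26 (1955), 268–275.

[10] M. Kratz. There is a VaR beyond usual approximations. arXiv:1311.0270, 2013.

[11] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, Birkhäuser, 1994, 271–272.

[12] Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

[13] C. Louart and S. Tan. Universal concentration for sums under arbitrary dependence. arXiv:2601.03518, 2026.

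[14] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979), 745–789.

[15] Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

[16] O. Omelchenko and A. A. Bulatov. Concentration inequalities for sums of random variables, each having power bounded tails. arXiv:1903.02529, 2019.

[17] H. Pollard. The representation of $e^{-x^\lambda}$ as a Laplace integral. *Bull. Amer. Math. Soc.* 52 (1946), 908–910.

[18] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking & Finance* 26 (2002), 1443–1471.

[19] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[20] P. Strack and J. M. Westermann. Sharp tail bounds beyond twice the mean. arXiv:2608.06317, 2026.

[21] N. N. Taleb. *Statistical Consequences of Fat Tails: Real World Preasymptotics, Epistemology, and Applications*, 3rd ed. arXiv:2001.10488.

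[22] N. N. Taleb and R. Douady. On the super-additivity and estimation biases of quantile contributions. *Physica A* 429 (2015), 252–260.

[23] I. V. Zaliapin, Y. Y. Kagan and F. P. Schoenberg. Approximating the distribution of Pareto sums. *Pure Appl. Geophys.* 162 (2005), 1187–1228.

[24] V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
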